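# Minimum Gradient Energy Overfits: The Sample Complexity of Safe Policy Improvement with an Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Syrgkanis (2026) showed that, when an instrument only partially identifies a dose response, the compatible response of least gradient energy $\kappa$ gives a safe treatment nudge. They estimate it by minimizing empirical energy. We determine how far their finite-sample guarantees can be improved. For their estimator, the rate is sharp. We construct a well-specified $\ell_1$ model with $p$ features, a uniform treatment and a strong binary instrument in which the estimator lowers the mean outcome at sample sizes of order $\log(p)/\kappa^2$. No choice of moment tolerance makes it improving. A different estimator succeeds with order $\log(p)/\kappa$ observations, and its rate is minimax optimal up to constants. For arbitrary convex classes, a recursive halving procedure replaces their squared critical radius by the square of the worst-case global Rademacher complexity, up to logarithms. We prove a matching lower bound, up to logarithms, for every sufficiently rich symmetric class of responses to a scalar treatment. Both minimax lower bounds hold even when the identified set of gradients is known.

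## 1 Introduction

An instrument can be too coarse to identify the response to a continuous treatment and still reveal how to improve on current practice. Lin and Syrgkanis (2026), henceforth LS, establish this in the model $Y=g(X)+U$ with $\mathbb E[U\mid Z]=0$. The first-order effect of nudging the treatment along a field $a$ is $I(a)=\mathbb E[\nabla g(X)^{\mathsf T}a(X)]$. Among the responses compatible with the instrument, take the one whose gradient energy $\mathbb E\|\nabla h(X)\|^2$ is smallest, and call that energy $\kappa$. Its gradient has effect at least $\sqrt\kappa$ per unit of $L^2$ norm, and no direction guarantees more.

In a sample, LS minimize the empirical energy over the hypotheses that pass a set of moment tests. The resulting direction $\hat a$ satisfies
$$I(\hat a)\ge\tfrac12\|\hat a\|_2^2-C(\rho_{\mathcal D}^2+\epsilon^2),\tag{1}$$
where $\rho_{\mathcal D}$ is the critical radius of the gradient class and $\epsilon$ is the approximation error. This guarantees improvement once $\kappa$ exceeds the remainder. A coarse instrument may detect only a small part of the response, so the size of the remainder matters. *How small can the identified gradient energy be before improvement becomes impossible, and does minimizing the empirical energy reach that limit?*

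**The empirical minimizer can be harmful.** For an $\ell_1$ ball over $p$ features, the remainder of LS has order $\Delta=\sqrt{\log(p)/n}$. We show that this much harm occurs. For essentially every $\kappa$ between $\Delta^2$ and a small multiple of $\Delta$, there is a well-specified model in which $I(\hat a)\le-c\Delta$ with probability tending to one (Theorem 5.2). Changing the moment tolerance only rescales the harmful direction or sets it to zero.

**Improvement at the squared global complexity.** We keep the moment tests and change the selection step. We minimize the empirical energy, contract the feasible set halfway toward the minimizer, and repeat on fresh treatments. After logarithmically many rounds, the remainder depends on the square of the worst-case Rademacher complexity $R_n$ of the gradient class (Theorem 6.3). For linear dictionaries, a one-pass method removes the extra logarithms (Theorem 6.4). Suppressing confidence terms, the statistical remainders in (1) compare as follows.

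| Hypothesis class | LS | This paper |
|---|---|---|
| Bounded and convex | $\rho_{\mathcal D}^2$ | $R_n^2\log^6n$ |
| $\ell_1$ ball, $p$ features | $\sqrt{\log(p)/n}$ | $\log(p)/n$ |
| $\ell_2$ ball, $p$ features | $p/n$ | $1/n$ |

As in LS, these bounds need no source condition, restricted eigenvalue condition or richness of the tests.

**No further improvement is possible.** In the $\ell_1$ model, the minimax shortfall of the unit-norm effect from $\sqrt\kappa$ has order exactly $\Delta$ (Theorem 7.1). The shortfall of the empirical minimizer is at least of order $\Delta/\sqrt\kappa$. For every sufficiently rich symmetric class with a scalar treatment, there are models with $\kappa\ge R_n^2/\log^8n$ in which no rule beats a prescribed positive margin with probability above $1/2+1/n$ (Theorem 7.2). The reduced form is noiseless in both constructions. The obstacle is uncertainty about the treatment distribution, which defines the energy.

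**Organization.** Sections 2–4 give an example, related work and notation. Section 5 analyzes the empirical minimizer, Section 6 the new estimators, and Section 7 the lower bounds. Longer proofs are in the appendices.

## 2 An Illustrative Example

Let $Z$ be a fair sign that recommends a high or a low dose. Half of the units comply and take $X=Z(1+W)$, with $W$ uniform on $[0,1]$. The others take a dose that is uniform on $[-1,1]$ and independent of $Z$. Thus $X$ is uniform on $[-2,2]$, and its correlation with $Z$ is about $0.65$.

Let $\mathcal V$ consist of the functions in $H^1(-2,2)$ that are constant on $[-2,-1]$ and on $[1,2]$. Then
$$\mathbb E[Zh(X)]=\tfrac14\int_{-1}^1h'(x)\,dx\qquad(h\in\mathcal V).\tag{2}$$
The instrument therefore identifies the average slope on $(-1,1)$ and nothing else about the gradient.

Let $\phi_-$ and $\phi_+$ vanish at zero and have derivatives $\mathbf 1_{(-1,0)}$ and $\mathbf 1_{(0,1)}$. The true response is a slightly tilted tent:
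$$g=(\mu+\tfrac14)\phi_-+(\mu-\tfrac14)\phi_+,\qquad 0<\mu\le\tfrac1{20}.\tag{3}$$
The error $U$ is arbitrary subject to $|U|\le1/2$ and $\mathbb E[U\mid Z]=0$. By Cauchy–Schwarz, the minimum-energy gradient is $a_\star=\mu\mathbf 1_{(-1,1)}$, and $\kappa=\mu^2/2$. This nudge produces gains to the left of the peak and nearly equal losses to the right.

The following informal calculation shows what goes wrong in a sample. Fit a linear spline with one cell on $(-1,0)$ and $m$ equal cells on $(0,1)$. If cell $j$ has probability $\pi_j$ and sample frequency $\hat\pi_j$, minimizing empirical energy under (2) gives slopes close to $\mu\pi_j/\hat\pi_j$. Since the reciprocal is convex, these ratios average about $1+4m/n$ on the small cells. The fitted nudge is therefore too large on the side where it hurts, and its effect is about
$$\kappa-\frac{\mu m}{4n}.$$

A norm constraint does little to prevent this. The fitted slopes fluctuate by only $\mu\sqrt{m/n}$, so a smaller signal lets more cells fit within the same budget. We show that a unit $\ell_1$ budget allows $\mu m/n$ to be of order $\Delta$ over a wide range of $\mu$.

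## 3 Related Work

**Policy improvement with instruments.** The model, the population theory, the empirical feasible set and the relaxed energy benchmark are due to LS. They prove upper bounds for the empirical minimizer and do not address their statistical optimality. Our example is consistent with their theorems. Bastani, Bastani and Chen (2026) study the sample complexity of finding an improving policy in a different model, where it is governed by outcome noise.

**Bias from inverting a Gram matrix.** Bias of order dimension over sample size is familiar in series estimation and sketching (Newey and Robins, 2018; Dereziński et al., 2021). We show that it survives an $\ell_1$ constraint, attains the remainder of LS, and reverses the sign of the policy effect.

**Optimistic rates and small gradients.** Srebro, Sridharan and Tewari (2010) bound the excess risk of empirical minimization in terms of $R_n$ and $R_n^2$, and give online analogues. We use their theorem. Safety requires more than nearly minimal energy: it requires the first-order optimality condition to hold approximately. Allen-Zhu (2018) and Foster et al. (2019) turn small excess risk into a small Euclidean gradient by recursive regularization. Feldman, Koren and Talwar (2020) use a related localization scheme. Our halving procedure follows this idea but needs no regularizer or parameter norm. Its geometric averaging also resembles the proof of the inequality of Simons (1972).

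**Lower-bound techniques.** We use Assouad's method, joint perturbations of the design and the response (Robins et al., 2009), and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019). The extension to arbitrary classes uses the sharp form of Elton's theorem due to Mendelson and Vershynin (2003).

## 4 Problem Statement and Preliminaries

We observe independent copies of $(X,Z,Y)$, with $X\in\mathcal X\subseteq\mathbb R^d$, $Y=g(X)+U$ and $\mathbb E[U\mid Z]=0$. The response $g$ belongs to a known convex set $\mathcal V$. Write $Dh=\nabla h$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(P_X;\mathbb R^d)$, and $\|\cdot\|$ is the Euclidean norm. Constants $c,C>0$ are universal and may change between occurrences. Define
$$\mathcal C=\{h\in\mathcal V:\mathbb E[Y-h(X)\mid Z]=0\},\qquad\kappa=\inf_{h\in\mathcal C}\|Dh\|_2^2,$$
$$I(a)=\langle Dg,a\rangle,\qquad\bar I(a)=I(a)/\|a\|_2,\qquad\bar I(0)=0.$$
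Let $a_\star$ be the minimum-norm element of the closure of $D\mathcal C$. Then $I(a_\star)\ge\|a_\star\|_2^2=\kappa$ (LS, Theorem 5.2).

**Assumption 4.1 (Hypotheses and tests).** *The class $\mathcal H\subseteq\mathcal V$ is convex and contains zero. Its members satisfy $|h|\le1$ and $\|Dh\|\le1$ on $\mathcal X$, and $|Y|\le1$. The test class $\mathcal F$ is symmetric, star-convex and bounded by one. Some $h^\circ\in\mathcal H$ satisfies $\|h^\circ-g\|_2^2+\|Dh^\circ-Dg\|_2^2\le\epsilon^2$. The classes are pointwise separable, and all selections are measurable.*

**The empirical feasible set.** For a tolerance $\tau$, let
$$\mathcal C_n=\Big\{h\in\mathcal H:\sup_{f\in\mathcal F}\mathbb E_n[(Y-h(X))f(Z)]\le\tau\Big\}.$$
The estimator of LS is $\hat a=D\hat h$, where $\hat h$ minimizes $\mathbb E_n\|Dh\|^2$ over $\mathcal C_n$. All estimators return zero if $\mathcal C_n$ is empty.

For $0<\eta<1$, put $\ell_n=\log\big(20(2+\lceil\frac12\log_2n\rceil)/\eta\big)$. Let $r_{\mathcal F}$ and $r_{\mathcal M}$ be upper bounds on the Rademacher complexities of $\mathcal F$ and $\{(Y-h)f/2:h\in\mathcal H,f\in\mathcal F\}$, each increased by $\sqrt{\ell_n/n}$. Set $\tau_n=Cr_{\mathcal F}+\epsilon$ and $t_n=\tau_n+Cr_{\mathcal M}$. The relaxed identified gradient energy is
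$$\kappa_n=\inf\Big\{\|Dh\|_2^2:h\in\mathcal H,\ \sup_{f\in\mathcal F}\mathbb E[(Y-h(X))f(Z)]\le t_n\Big\}.$$
Lemma B.1 of LS shows that, for $\tau=\tau_n$ and with probability at least $1-\eta$,
$$h^\circ\in\mathcal C_n\qquad\text{and}\qquad\|Dh\|_2^2\ge\kappa_n\ \text{ for all }h\in\mathcal C_n.\tag{4}$$
For a unit $\ell_1$ ball over $p$ features and $k$ tests, one can take $t_n\le C\sqrt{(\log(2kp)+\ell_n)/n}+\epsilon$ (LS, Section 8.1).

A *dual representer of size $Q$* is a function $q\in Q\operatorname{conv}(\mathcal F)$ with $\langle a_\star,Dh\rangle=\mathbb E[q(Z)h(X)]$ for all $h\in\mathcal H$. Suppose one exists, $g\in\mathcal H$ and $\kappa>0$. Every $h$ in the definition of $\kappa_n$ then satisfies $\sqrt\kappa\|Dh\|_2\ge\mathbb E[qh]\ge I(a_\star)-Qt_n$, so
$$\sqrt{\kappa_n}\ge\sqrt\kappa-Qt_n/\sqrt\kappa.\tag{5}$$

**Worst-case complexity.** With independent uniform $\sigma_i\in\{\pm1\}^d$, define
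$$R_n=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\sigma_i^{\mathsf T}Dh(x_i)\Big|.$$
The dictionary bounds of LS are also uniform over treatment distributions. Their general radius $\rho_{\mathcal D}$ is computed under $P_X$, so (1) can be the better bound for a favorable distribution.

## 5 Harm from Minimizing the Empirical Energy

We use the model of Section 2, with $\mu=\sqrt{2\kappa}$ and $\Delta=\sqrt{\log(p)/n}$. Let $n\to\infty$ along any sequence with
$$n^3\le p\le e^{n^{1/4}},\qquad\kappa\le\frac1{800},\qquad\frac{\sqrt\kappa}{\Delta\log n}\to\infty.\tag{6}$$

**Dictionary and tests.** Let $L=\lfloor\frac14\log_2p\rfloor$, let $M$ be the largest power of two with $\mu M\sqrt{L/n}\le1/8$, and put $m=LM$. Since $M\ge\sqrt{n/L}$, (6) gives
$$\frac mn\asymp\frac\Delta{\sqrt\kappa},\qquad\frac{m\log n}n\to0,\qquad\frac m{\sqrt n}\to\infty,\qquad\frac LM\to0.\tag{7}$$

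Divide $(0,1)$ into $m$ equal cells, grouped into $L$ consecutive blocks. Index the cells of each block by the field $\mathbb F_M$. We use the four-wise independent signs of Alon, Babai and Itai (1986):
$$\chi_\nu(y)=(-1)^{\operatorname{Tr}(\nu_1y+\nu_2y^3)},\qquad\nu\in\mathbb F_M^2.$$
For $\sigma\in\{\pm1\}^L$, the feature $\phi_{\sigma,\nu}$ vanishes at zero, has slope $\sigma_l\chi_\nu(y)$ on cell $y$ of block $l$, and is flat outside $(0,1)$. At knots we use right derivatives.

The dictionary consists of $1,\phi_-,\phi_+$ and these features. For large $n$ it has at most $3+p^{1/4}n^2\le p$ members, and we pad it with repetitions. Let $\mathcal H$ be its unit $\ell_1$ ball, and let $\mathcal F=\{u,\,uZ:|u|\le1\}$.

The response (3) is a two-sparse member of $\mathcal H$, so $\epsilon=0$. The tests capture the entire conditional moment restriction. By (2), $\mu Z$ is a dual representer of size $\sqrt{2\kappa}$.

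**Lemma 5.1 (Coefficient cost of small fluctuations).** *Suppose $h$ vanishes at zero, is flat outside $(0,1)$, and is linear on each cell, with slope vector $f_l\in\mathbb R^M$ in block $l$. Then $h$ has a dictionary representation of $\ell_1$ norm at most $\sqrt3\max_l\|f_l\|$.*

**Theorem 5.2 (The empirical minimizer attains its remainder).** *Under (6), with probability tending to one, the following holds for all $\tau\ge0$ and all minimizers $\hat h$ simultaneously: either $\hat a=0$, or*
$$\bar I(\hat a)\le\sqrt\kappa-c\,\frac\Delta{\sqrt\kappa}.\tag{8}$$
*If $\tau=o(\sqrt\kappa)$, then $\|\hat a\|_2^2=(1+o_P(1))\kappa$. If in addition $\kappa\le c\Delta/2$, with $c$ as in (8), then $I(\hat a)\le-c\Delta/3$ with probability tending to one.*

Both results are proved in Appendix A. The tolerance that LS recommend is $O(\sqrt{\ell_n/n})$, which is $o(\sqrt\kappa)$ for $\eta\ge1/n$. Their Corollary 8.5 gives $I(\hat a)\ge\kappa-C\Delta$ in this model, so its remainder is sharp. For example, take $p=n^3$ and $\kappa=n^{-3/4}$. The population nudge gains $n^{-3/4}$, whereas the fitted nudge has asymptotically the same norm and loses order $\sqrt{\log(n)/n}$.

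## 6 Policy Improvement at the Squared Global Complexity

We now use $n$ observations to form $\mathcal C_n$, with $\tau=\tau_n$, and $n\ge16$ further treatments to select a direction. The second sample needs no outcomes or instruments.

### 6.1 Recursive halving

Let $\mathcal K\subseteq\mathcal H$ be nonempty and convex. Put $T=\lceil\log_2n\rceil$, and form $T+1$ disjoint folds of $n'=\lfloor n/(T+1)\rfloor$ treatments. Start from $A_0=D\mathcal K$. For $j=0,\dots,T$:

1. Choose $a_j\in A_j$ that minimizes the average of $\|a(X)\|^2$ on fold $j$, to within $2^{-j}/n$.
2. Set $A_{j+1}=\frac12(a_j+A_j)$.

Return $\tilde a=a_T$. By convexity the sets are nested, so $\tilde a\in D\mathcal K$. Each $A_j$ is a translate of $2^{-j}D\mathcal K$, so each step minimizes a convex quadratic over the original set $\mathcal K$.

The next lemma converts near-minimal energy on every $A_j$ into first-order optimality on $A_0$.

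**Lemma 6.1 (Halving).** *Let $A_0$ be a convex subset of the unit ball of a Hilbert space. Suppose that $a_j\in A_j$, $A_{j+1}=\frac12(a_j+A_j)$ and $\|a_j\|_2^2\le\inf_{b\in A_j}\|b\|_2^2+e_j$ for $0\le j\le T$. Then*
$$\sup_{b\in A_0}\langle a_T,a_T-b\rangle\le\sum_{j=0}^T2^{j-1}e_j+2^{1-T}.$$

*Proof.* Write $a=a_T$ and $\Gamma_j=\sup_{b\in A_j}\langle a,a-b\rangle$. The definition of $A_{j+1}$ gives
$$\Gamma_j=2\Gamma_{j+1}+\langle a,a_j-a\rangle.$$
Since $a\in A_j$, we have $2\langle a,a_j-a\rangle\le\|a_j\|_2^2-\|a\|_2^2\le e_j$. Hence $\Gamma_0\le\sum_{j<T}2^{j-1}e_j+2^T\Gamma_T$. The diameter of $A_T$ is at most $2^{1-T}$. For $b\in A_T$, therefore,
$$2\langle a,a-b\rangle=\|a\|_2^2-\|b\|_2^2+\|a-b\|_2^2\le e_T+4^{1-T}.$$
Substituting this bound on $\Gamma_T$ completes the proof. ∎

Contraction halves the statistical error at each round, which cancels the weight $2^j$ in the lemma. Put
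$$s_n=C(\log n)^3\big(R_n+\sqrt{\ell_n/n}\big).$$

**Proposition 6.2 (Population first-order optimality).** *For every treatment distribution and every fixed $\mathcal K$, with probability at least $1-\eta$,*
$$\inf_{h\in\mathcal K}\langle Dh,\tilde a\rangle\ge\|\tilde a\|_2^2-s_n\|\tilde a\|_2-s_n^2.$$

The proof is in Appendix B.1. The error that is linear in $s_n$ is multiplied by the size of the nudge, so it shrinks when the signal is small.

**Theorem 6.3 (Finite-sample improvement).** *Under Assumption 4.1, run recursive halving on $\mathcal K=\mathcal C_n$. With probability at least $1-2\eta$, we have $\|\tilde a\|_2^2\ge\kappa_n$ and*
$$I(\tilde a)\ge\|\tilde a\|_2^2-(s_n+\epsilon)\|\tilde a\|_2-s_n^2\ge\tfrac12\|\tilde a\|_2^2-2s_n^2-\epsilon^2.\tag{9}$$
*If $\kappa_n\ge s_n^2$, the same event gives*
$$\bar I(\tilde a)\ge\sqrt{\kappa_n}-2s_n-\epsilon.\tag{10}$$

*Proof.* Condition on a first sample for which (4) holds. Apply Proposition 6.2 at $h^\circ$ and use $|\langle Dg-Dh^\circ,\tilde a\rangle|\le\epsilon\|\tilde a\|_2$. This gives the first inequality in (9). The second follows from $(s_n+\epsilon)x\le x^2/2+s_n^2+\epsilon^2$. Dividing the first by $\|\tilde a\|_2\ge\sqrt{\kappa_n}\ge s_n$ gives (10). ∎

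For example, consider responses on $[0,1]$ whose slopes are bounded by one and have total variation at most one. Summation by parts and Doob's inequality give $R_n\le C/\sqrt n$. The statistical remainder in (9) is then $1/n$ up to logarithms. Under a uniform treatment, the squared critical radius has order $n^{-2/3}$.

### 6.2 Linear hypothesis classes

Let $\mathcal H=\{\theta^{\mathsf T}\phi:\|\theta\|_\diamond\le1\}$, where $\|\cdot\|_\diamond$ is the $\ell_1$ or $\ell_2$ norm on $\mathbb R^p$ and $p\ge3$. Write $J_\phi=(\nabla\phi_1,\dots,\nabla\phi_p)$, and let $\Theta_n$ be the compact convex set of coefficients of $\mathcal C_n$.

In the $\ell_2$ case, take $\Psi(\theta)=\frac12\|\theta\|^2$ and $\Omega=1$. In the $\ell_1$ case, take $\Psi(\theta)=\frac12e^2\log(p)\|\theta\|_{1+1/\log p}^2$ and $\Omega=4\log p$. These standard regularizers are one-strongly convex for $\|\cdot\|_\diamond$ and take values in $[0,\Omega]$ on its unit ball.

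We apply dual averaging (Nesterov, 2009) to the second sample. Starting from $V_0=0$, for $i=1,\dots,n$ set
$$\theta_i=\arg\min_{\theta\in\Theta_n}\Big\{\sum_{j<i}z_j^{\mathsf T}\theta+\beta_i\Psi(\theta)\Big\},\qquad\beta_i=\sqrt{(1+V_{i-1})/\Omega},$$
$$a_i=J_\phi\theta_i,\qquad z_i=J_\phi(X_i)^{\mathsf T}a_i(X_i),\qquad V_i=V_{i-1}+\|a_i(X_i)\|^2.$$
Return $\tilde a=n^{-1}\sum_ia_i$.

**Theorem 6.4 (Linear dictionaries).** *Under Assumption 4.1, this estimator satisfies all conclusions of Theorem 6.3 with $s_n=C\sqrt{(\Omega+\ell_n)/n}$.*

The proof is in Appendix B.2.

## 7 Lower Bounds for All Procedures

A *rule* is any measurable, possibly randomized map from $n$ observations to a square-integrable direction. Its output need not be the gradient of a hypothesis.

### 7.1 The minimax rate for a high-dimensional dictionary

Keep $\mathcal V,\mathcal H,\mathcal F$ from Section 5. Let $\mathcal P_\kappa$ be the class of models in which:

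- $Z\in\{\pm1\}$, $|Y|\le1$ and $g\in\mathcal H$;
- the treatment has a density between $1/8$ and $3/8$ on $[-2,2]$;
- the identified gradient energy is $\kappa$, and there is a dual representer of size $\sqrt{2\kappa}$.

The model of Theorem 5.2 belongs to this class.

**Theorem 7.1 (Minimax shortfall).** *Under (6), the following hold for large $n$.*

*(i) The estimator of Section 6.2, run on the two halves of the sample with $\eta=1/n$, satisfies*
$$\inf_{P\in\mathcal P_\kappa}P\{\bar I(\tilde a)\ge\sqrt\kappa-C\Delta\}\ge1-2/n.$$

*(ii) Every rule $a$ satisfies*
$$\sup_{P\in\mathcal P_\kappa}P\{\bar I(a)\le\sqrt\kappa-c\Delta\}\ge1/7.$$
*This remains true on a subfamily with a common set $D\mathcal C$, in which $Y$ is a fixed multiple of $Z$.*

By (8), the shortfall of the empirical minimizer exceeds the minimax rate by a factor of order at least $\kappa^{-1/2}$.

### 7.2 The threshold for a general class

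Suppose $D\mathcal C$ is known and $g\in\mathcal H$. We can then run recursive halving on $\mathcal K=\{h\in\mathcal H:Dh\in D\mathcal C\}$. Proposition 6.2 gives $\bar I(\tilde a)\ge\sqrt\kappa/2$ whenever $\kappa\ge16s_n^2$. For the classes in the next theorem and $\eta=1/n$, it suffices that $\kappa\ge CR_n^2\log^6n$. Only the logarithmic factor in this condition can be improved.

**Theorem 7.2 (The squared global complexity is necessary).** *Let $\mathcal X\subseteq\mathbb R$ be an open interval and $\mathcal V\subseteq C^1(\mathcal X)$ a linear space. Let $\mathcal H\subseteq\mathcal V$ be convex and symmetric, contain the constants in $[-1,1]$, and satisfy $|h|,|h'|\le1$. Suppose that $n$ exceeds a universal constant and $R_n\ge(\log n)^3/\sqrt n$.*

*For every $\xi>0$ there is a finite family of models with a binary instrument, $|Y|\le1$, $g\in\mathcal H$, a common set $D\mathcal C$, and*
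$$\kappa\ge R_n^2/(\log n)^8,$$
*such that every rule $a$ satisfies $P\{\bar I(a)>\xi\}\le\frac12+\frac1n$ in at least one of them.*

The margin $\xi$ can be arbitrarily small relative to $\sqrt\kappa$. The instrument in this construction may be weak, but this does not cause the lower bound, because the rule is allowed to know $D\mathcal C$. For classes that violate the condition on $R_n$, the statistical remainder in (9) is already $1/n$ up to logarithms. We do not prove a class-by-class lower bound for $d>1$. Both theorems are proved in Appendix C.

## Appendix A. Proofs of Results in Section 5

### A.1 Proof of Lemma 5.1

Let $\nu$ be uniform on $\mathbb F_M^2$. Orthogonality of additive characters gives $\mathbb E[\chi_\nu(y)\chi_\nu(y')]=\mathbf 1\{y=y'\}$. It also shows that $\mathbb E\prod_{i=1}^4\chi_\nu(y_i)$ vanishes unless $\sum y_i=\sum y_i^3=0$. In characteristic two, these equations imply $(y_1+y_2)(y_1+y_3)(y_2+y_3)=0$, so the four points coincide in pairs.

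For $v\in\mathbb R^M$, the variable $W=v^{\mathsf T}\chi_\nu$ therefore has $\mathbb EW^2=\|v\|^2$ and $\mathbb EW^4\le3\|v\|^4$. Hölder's inequality gives $\mathbb E|W|\ge\|v\|/\sqrt3$.

At $(v_1,\dots,v_L)$, the convex hull of the slope vectors of the $\phi_{\sigma,\nu}$ thus has support function
$$\max_\nu\sum_l|v_l^{\mathsf T}\chi_\nu|\ge\frac1{\sqrt3}\sum_l\|v_l\|.$$
The right side is the support function of $\{f:\max_l\|f_l\|\le1/\sqrt3\}$. The hull contains this set, and scaling proves the lemma. ∎

### A.2 Proof of Theorem 5.2

**Cell frequencies.** Index $(-1,0)$ by $j=0$ and the small cells by $j=1,\dots,m$. Their probabilities are $\pi_0=1/4$ and $\pi_j=\pi:=1/(4m)$. Write the sample frequencies as $\hat\pi_j=\pi_j(1+\delta_j)$.

Bernstein's inequality and (7) give $\max_j|\delta_j|=o_P(1)$. In particular, all cells are occupied with probability tending to one. Both $\delta_0$ and $m^{-1}\sum_{j\ge1}\delta_j$ are $O_P(n^{-1/2})$.

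Fix a block. Let $\zeta_i\in\mathbb R^M$ have entries $(\mathbf 1\{X_i\in\text{cell }j\}-\pi)/\sqrt\pi$, for $j$ in that block. These vectors are centered, have covariance $\Sigma\preceq\mathrm{Id}$, and satisfy $\operatorname{Var}\|\zeta_i\|^2\le M/\pi$. The statistic
$$n\pi\sum_{j\in\text{block}}\delta_j^2=\frac1n\Big\|\sum_i\zeta_i\Big\|^2$$
has mean $M(1-\pi)$ and variance at most $M/(n\pi)+2\operatorname{tr}(\Sigma^2)\le3M$. Since $L/M\to0$, Chebyshev's inequality and a union bound give, uniformly over blocks,
$$\sum_{j\in\text{block}}\delta_j^2=(4+o_P(1))\frac{Mm}n.\tag{11}$$

**The moment constraints.** Let $w_j$ be the average of $4\operatorname{Cov}_n(Z,\mathbf 1\{X>x\})$ over $x$ in cell $j$. The population value of this expression is one throughout $(-1,1)$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied within each instrument arm, gives $\max_j|w_j-1|=O_P(n^{-1/2})$. Also,
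$$\hat b:=\operatorname{Cov}_n(Z,Y)=\mu/2+O_P(n^{-1/2})=(1+o_P(1))\mu/2.$$

If $h\in\mathcal H$ has cell slopes $c_j$, then $\operatorname{Cov}_n(Z,h(X))=\sum_j\pi_jw_jc_j$. With $e=\mathbb E_n[Y-h(X)]$ and $\bar Z=\mathbb E_nZ$, the two tests read
$$|e|\le\tau,\qquad\Big|\hat b-\sum_j\pi_jw_jc_j+\bar Ze\Big|\le\tau.$$
They imply
$$\sum_j\pi_jw_jc_j\ge b_\tau:=\hat b-\tau(1+|\bar Z|).\tag{12}$$

Suppose first that $b_\tau\ge0$. By Cauchy–Schwarz, the unique minimizer of $\sum_j\hat\pi_jc_j^2$ under (12) is $c_j=\alpha u_j$, where
$$u_j=\frac{w_j}{1+\delta_j},\qquad\alpha=\frac{b_\tau}{\sum_j\pi_jw_ju_j}=(2+o_P(1))b_\tau.$$
Neither $u$ nor the $o_P(1)$ term depends on $\tau$. Choose the intercept so that $e=-\tau\operatorname{sgn}\bar Z$. The resulting function passes both tests.

**The coefficient constraint is slack.** We have $\alpha\le(1+o_P(1))\mu$, $\tau\le\hat b$ and $\max_j|u_j-1|=o_P(1)$. By (11), the vector $(u_j-1)$ has norm at most $(2+o_P(1))M\sqrt{L/n}$ on every block.

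Write the candidate as an intercept, plus $\alpha u_0\phi_-+\alpha\phi_+$, plus a function covered by Lemma 5.1. The intercept has absolute value at most $|\mathbb E_nY|+\alpha\max_ju_j+\tau$, and $\mathbb EY=-3/16$. The total coefficient norm is therefore at most
$$\tfrac3{16}+\tfrac72\mu+2\sqrt3\,\mu M\sqrt{L/n}+o_P(1)\le0.8+o_P(1).$$
With probability tending to one, the candidate belongs to $\mathcal H$ for all these $\tau$. Every empirical minimizer then has gradient $\alpha u$, where $u$ is read as a step function that vanishes outside $(-1,1)$.

If $b_\tau<0$, the feasible set contains the constant function obtained at $b_\tau=0$. Since every cell is occupied, every minimizer then has zero gradient.

**The policy effect.** Let $\bar u=m^{-1}\sum_{j\ge1}u_j$. The identity $(1+\delta)^{-1}=1-\delta+\delta^2/(1+\delta)$, together with (11) and $m/\sqrt n\to\infty$, gives $\bar u-u_0=(4+o_P(1))m/n$. By (3),
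$$I(u)=\langle a_\star,u\rangle-\tfrac1{16}(\bar u-u_0)\le\sqrt\kappa\,\|u\|_2-(1+o_P(1))\frac m{4n}.$$
Since $\|u\|_2^2=1/2+o_P(1)$, (7) yields (8). If $\tau=o(\sqrt\kappa)$, then $\alpha=(1+o_P(1))\mu$, which proves the claim about $\|\hat a\|_2$. Multiplying (8) by $\|\hat a\|_2$ proves the last claim. ∎

## Appendix B. Proofs of Results in Section 6

### B.1 Proof of Proposition 6.2

**A weighted complexity bound.** For any $n'\le n/2$ points and nonnegative weights $v_i$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i\le n'}v_i\sigma_i^{\mathsf T}Dh(x_i)\Big|\le2\sqrt n\,R_n\|v\|.\tag{13}$$
To prove this, rescale so that $\|v\|^2=n/2$, and repeat $x_i$ exactly $k_i=\lceil v_i^2\rceil$ times. The resulting list has at most $n$ points. Adding points cannot decrease an unnormalized Rademacher average, so its average is at most $nR_n$.

Each coordinate of the sum of the $k_i$ sign vectors at $x_i$ is a fair sign times an independent magnitude. By Khintchine's inequality, this magnitude has mean at least $\sqrt{k_i/2}\ge v_i/\sqrt2$. Jensen's inequality in the magnitudes and the contraction principle bound the left side of (13) by $\sqrt2\,nR_n$. This proves (13).

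**Deviations on one fold.** Let $\mathcal G=\{(Dh_1-Dh_2)/2:h_1,h_2\in\mathcal H\}$. This class is symmetric, has envelope one, and also satisfies (13). Write $\mathbb E'$ for the average over a fold, and set
$$w=(\log n)^{3/2}\sqrt{n/n'}\,R_n+\sqrt{\ell_n/n'}.$$
Note that $w^2\ge1/n$. We use three published results.

- If $|\psi_i(f)-\psi_i(\tilde f)|\le\|\varphi_i(f)-\varphi_i(\tilde f)\|$, then the one-sided Rademacher average of the scalars $\psi_i(f)$ is at most $\sqrt2\,\mathbb E\sup_f\sum_i\sigma_i^{\mathsf T}\varphi_i(f)$ (Maurer, 2016).
- For a class with envelope one and variances at most $v^2$, the supremum $S$ of $\mathbb E-\mathbb E'$ is at most $2\mathbb ES+C(v\sqrt{u/n'}+u/n')$ with probability at least $1-e^{-u}$ (Bousquet, 2002).
- For a $[0,1]$-valued class with worst-case Rademacher complexity $\mathfrak R$ at sample size $n'$, with probability at least $1-e^{-u}$ every member satisfies $\mathbb E\psi^2\le2\mathbb E'\psi^2+C(\mathfrak R^2\log^3n'+u/n')$ (Srebro, Sridharan and Tewari, 2010, Theorem 1, with squared loss).

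Fix a field $a^\dagger$ with envelope one. Symmetrization, the first result, and (13) with $v_i=\|a^\dagger(X_i)\|$ give
$$\mathbb E\sup_{f\in\mathcal G}(\mathbb E-\mathbb E')[f^{\mathsf T}a^\dagger]\le4\sqrt2\sqrt{n/n'}\,R_n\|a^\dagger\|_2.$$
The first result and (13) with $v_i=1$ also bound the worst-case complexity of $\{\|f(\cdot)\|:f\in\mathcal G\}$ by $4\sqrt2\sqrt{n/n'}R_n$. By the other two results, with probability at least $1-2e^{-\ell_n}$, all $f\in\mathcal G$ satisfy
$$(\mathbb E-\mathbb E')[f^{\mathsf T}a^\dagger]\le Cw(\|a^\dagger\|_2+w),\qquad\|f\|_2^2\le2\mathbb E'\|f\|^2+Cw^2.\tag{14}$$

**Excess energy at one round.** Condition on the folds before $j$, and put $\lambda=2^{-j}$. Let $\bar a$ be the minimum-norm point of the closure of $A_j$. Choose $a^\dagger\in A_j$ with $\|a^\dagger-\bar a\|_2\le\lambda/n$. Then $\|a^\dagger\|_2^2\le\|\bar a\|_2^2+2\lambda/n$.

Write $y=a_j-a^\dagger\in2\lambda\mathcal G$. The projection inequality $\langle\bar a,a_j-\bar a\rangle\ge0$ gives
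$$\langle a^\dagger,y\rangle=\langle\bar a,a_j-\bar a\rangle+\langle a^\dagger-\bar a,\,a_j-a^\dagger-\bar a\rangle\ge-3\lambda/n.$$
Empirical optimality gives $2\mathbb E'[y^{\mathsf T}a^\dagger]+\mathbb E'\|y\|^2\le\lambda/n$. On the event (14), therefore,
$$\begin{aligned}\|a_j\|_2^2-\|a^\dagger\|_2^2&\le2\langle a^\dagger,y\rangle+2\mathbb E'\|y\|^2+C\lambda^2w^2\\&\le4(\mathbb E-\mathbb E')[y^{\mathsf T}a^\dagger]-2\langle a^\dagger,y\rangle+2\lambda/n+C\lambda^2w^2\\&\le C\lambda w(\|\bar a\|_2+w).\end{aligned}$$

**Combining the rounds.** These events hold together with probability at least $1-2(T+1)e^{-\ell_n}\ge1-\eta$. Since $\tilde a\in A_j$, we have $\|\bar a\|_2\le\|\tilde a\|_2$ at every round. Lemma 6.1 applies with $e_j=C2^{-j}w(\|\tilde a\|_2+w)$ and gives
$$\sup_{h\in\mathcal K}\langle\tilde a,\tilde a-Dh\rangle\le C(T+1)w(\|\tilde a\|_2+w)+2/n.$$
Finally, $n/n'\le2(T+1)$, so $(T+1)w\le C(\log n)^3(R_n+\sqrt{\ell_n/n})$. ∎

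### B.2 Proof of Theorem 6.4

Condition on a first sample satisfying (4), and let $\theta^\circ\in\Theta_n$ represent $h^\circ$. For nondecreasing positive $\beta_i$, dual averaging satisfies the pathwise bound (Nesterov, 2009)
$$\sum_iz_i^{\mathsf T}(\theta_i-\theta^\circ)\le\beta_n\Omega+\sum_i\frac{\|z_i\|_*^2}{2\beta_i},$$
where $\|\cdot\|_*$ is dual to $\|\cdot\|_\diamond$.

The gradient envelope gives $\|z_i\|_*^2\le V_i-V_{i-1}\le1$, and hence $\beta_i\ge\sqrt{V_i/\Omega}$. Also, $\sum_i(V_i-V_{i-1})/\sqrt{V_i}\le2\sqrt{V_n}$, with $0/0=0$. Therefore
$$\sum_i\psi_i\le2\sqrt{\Omega(1+V_n)},\qquad\psi_i:=a_i(X_i)^{\mathsf T}\big(a_i(X_i)-Dh^\circ(X_i)\big).$$

Put $S=\sum_i\|a_i\|_2^2\le n$. Each $a_i$ is determined before $X_i$ is drawn. The variables $\psi_i$ and $\|a_i(X_i)\|^2$ are bounded by two, and each sequence has total conditional variance at most $4S$.

Apply Freedman's (1975) inequality to both sequences on each event $\{S\le2^j\}$, $0\le j\le T$. With probability at least $1-2(T+1)e^{-\ell_n}\ge1-\eta$,
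$$S-n\langle Dh^\circ,\tilde a\rangle\le\sum_i\psi_i+C\big(\sqrt{S\ell_n}+\ell_n\big),\qquad V_n\le2S+C\ell_n.$$
With $x=\sqrt{S/n}$ and $s=C\sqrt{(\Omega+\ell_n)/n}$, it follows that $\langle Dh^\circ,\tilde a\rangle\ge x^2-sx-s^2$.

Jensen's inequality gives $x\ge\|\tilde a\|_2$. Whenever $x\ge y\ge0$, we have $x^2-sx\ge y^2-sy-s^2/4$. Hence
$$\langle Dh^\circ,\tilde a\rangle\ge\|\tilde a\|_2^2-s\|\tilde a\|_2-\tfrac54s^2.$$
Convexity gives $\tilde a\in D\mathcal C_n$, and the proof of Theorem 6.3 now applies with $s_n=2s$. ∎

## Appendix C. Proofs of Results in Section 7

### C.1 Proof of Theorem 7.1

For (i), both $t_n$ and $s_n$ are at most $C\Delta$. By (5), $\sqrt{\kappa_n}\ge\sqrt\kappa-\sqrt2\,t_n$, which exceeds $s_n$ for large $n$. The claim follows from (10) and Theorem 6.4.

**The family for (ii).** Pair consecutive small cells. For $\omega\in\{\pm1\}^{m/2}$, let $\omega(x)$ equal $\omega_i$ on the first cell of pair $i$, $-\omega_i$ on the second, and zero outside $(0,1)$. Put $\delta=\frac12\sqrt{m/n}\le\frac12$. Multiply the density of the noncompliers in Section 2 by $1+\delta\omega(x)$. Identity (2) still holds.

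Define $g_\omega\in\mathcal V$ by $\mathbb Eg_\omega(X)=0$ and
$$g_\omega'=\frac v{1+\delta\omega}\ \text{ on }(-1,1),\qquad\text{where }v>0\text{ solves }\ \frac{v^2}4\Big(1+\frac1{1-\delta^2}\Big)=\kappa.$$
Then $\kappa\le v^2\le2\kappa$ and $\|g_\omega'\|_2^2=\kappa$. By (2),
$$\langle g'_\omega,h'\rangle=v\,\mathbb E[Zh(X)]\qquad(h\in\mathcal V).\tag{15}$$

Set $Y=(\kappa/v)Z$ and $U=Y-g_\omega(X)$. Taking $h=g_\omega$ in (15) shows that $\mathbb E[U\mid Z]=0$. For feasible $h$, (15) gives $\langle g_\omega',h'-g_\omega'\rangle=0$. Hence $a_\star=g_\omega'$, the identified energy is $\kappa$, and $vZ$ is a dual representer of size $\sqrt{2\kappa}$. The set $D\mathcal C=\{h':h\in\mathcal V,\ \int_{-1}^1h'=4\kappa/v\}$ does not depend on $\omega$.

On $(0,1)$ we have $g_\omega'=v/(1-\delta^2)-\gamma\omega$, with $\gamma=v\delta/(1-\delta^2)$. The intercept of $g_\omega$ is at most $2\mu$ in absolute value. By Lemma 5.1, its coefficient norm is at most
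$$\tfrac{13}3\mu+\sqrt{3M}\,\gamma\le\tfrac{13}{60}+\tfrac2{\sqrt3}\,\mu M\sqrt{L/n}<1.$$
All these models therefore belong to $\mathcal P_\kappa$.

**Reduction to testing.** Given a direction $a$, guess $\omega_i=1$ if its Lebesgue average on the first cell of pair $i$ is smaller than on the second. Otherwise guess $-1$. Let $H$ be the number of wrong guesses.

For $a\ne0$, put $b=\sqrt\kappa\,a/\|a\|_2$. On a wrongly guessed pair, the two cell averages of $b-g_\omega'$ differ by at least $2\gamma$. Each cell has probability at least $1/(8m)$, so Jensen's inequality gives
$$2\sqrt\kappa\,\big(\sqrt\kappa-\bar I(a)\big)=\|b-g_\omega'\|_2^2\ge\frac{\gamma^2H}{4m}.\tag{16}$$

If two sign vectors differ in one coordinate, their one-observation laws satisfy
$$\int(\sqrt{dP}-\sqrt{dP'})^2=\frac{(\sqrt{1+\delta}-\sqrt{1-\delta})^2}{2m}\le\frac{\delta^2}m.$$
Their $n$-observation laws are thus within total variation $\sqrt{n\delta^2/m}=1/2$. Under the uniform prior on $\omega$, each guess is wrong with probability at least $1/4$, so $\mathbb EH\ge m/8$. Since $H\le m/2$, the event $H\ge m/16$ has probability at least $1/7$.

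On this event, (16) and (7) give $\sqrt\kappa-\bar I(a)\ge\sqrt\kappa\,m/(512n)\ge c\Delta$. If $a=0$, the shortfall is $\sqrt\kappa\ge c\Delta$. Some $\omega$ attains at least the prior average probability. ∎

### C.2 Proof of Theorem 7.2

**Extracting a cube of slopes.** We use Theorem 17 of Mendelson and Vershynin (2003). Suppose that vectors $y_1,\dots,y_n$ in the unit ball of a Banach space satisfy $\mathbb E\|\sum_iG_iy_i\|\ge\delta n$, with $G_i$ independent standard Gaussians. Then there are $t\in(c\delta,1)$ and a subset of size $N$ on which
$$\Big\|\sum_iu_iy_i\Big\|\ge t\sum_i|u_i|\ \text{ for all real }u_i,\qquad Nt^2\ge\frac{cn\delta^2}{\log^{3.2}(2/t)}.$$

Apply this in $\ell_\infty(\mathcal H)$ to $y_i=(h'(x_i))_{h\in\mathcal H}$, at points that nearly attain $R_n$. Gaussian averages are at least $\sqrt{2/\pi}$ times Rademacher averages, so we may take $\delta=R_n/2$. We obtain $N\le n$ distinct points with
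$$Nt^2\ge cnR_n^2/(\log n)^{3.2}.\tag{17}$$

By comparison of support functions, the closure of $\{(h'(x_i))_{i\le N}:h\in\mathcal H\}$ contains $[-t,t]^N$. For each $\sigma\in\{\pm1\}^N$, choose $h_\sigma\in\mathcal H$ with $\sigma_ih_\sigma'(x_i)>t/2$ for all $i$.

Take $\zeta\in(0,1)$ so small that the intervals $[x_i,x_i+\zeta]$ are disjoint subsets of $\mathcal X$, these strict inequalities hold throughout them, and every $h_\sigma'$ oscillates by at most $\xi/2$ on each. Write $[a]_i$ for the Lebesgue average of $a$ on interval $i$. Comparing support functions again shows that every vector in $[-t/2,t/2]^N$ equals $([h']_i)_i$ for some $h$ in the convex hull of the $h_\sigma$.

**A periodic density.** Put $K=\lceil\log n\rceil$ and $\varrho=1-1/K$. On $\mathbb Z_{2K}$, define
$$f(j)=\frac{1+\varrho^2-2\varrho\cos(\pi j/K)}{1+\varrho^2}.$$
This function has average one and is at least $1/(2K^2)$. Average the Poisson kernel expansion
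$$\frac{1-\varrho^2}{1+\varrho^2-2\varrho\cos x}=\sum_{k\in\mathbb Z}\varrho^{|k|}e^{\mathrm ikx}$$
over $x=\pi j/K$, first against $1$ and then against $(-1)^j$. This gives
$$A_0:=\operatorname*{avg}_j\frac1{f(j)}=\frac{1+\varrho^2}{1-\varrho^2}\cdot\frac{1+\varrho^{2K}}{1-\varrho^{2K}}\ge\frac K2,$$
$$A_1:=\operatorname*{avg}_j\frac{(-1)^j}{f(j)}=\frac{2\varrho^K}{1+\varrho^{2K}}A_0\ge\frac{A_0}4.$$

**The models.** By (17) and the assumption on $R_n$, we have $N\ge c(\log n)^{2.8}\ge4K$. Arrange the intervals into $B=\lfloor(N-1)/(2K)\rfloor\ge N/(4K)$ blocks of size $2K$, indexed by $(b,j)$. Keep one spare interval and discard any others.

A model is indexed by shifts $\vartheta\in\mathbb Z_{2K}^B$. Let $Z$ be a fair sign and $\varpi=\min(\xi^2,1)/4$. Independently of $Z$, assign each unit to one of the following cases.

- With probability $\varpi$, it is a complier. It picks one of the $2KB$ block intervals uniformly, and takes the right endpoint if $Z=1$ and the left endpoint otherwise.
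- With probability $f(j+\vartheta_b)/(2Kn)$, its treatment is uniform on interval $(b,j)$.
- With the remaining probability, its treatment is uniform on the spare interval.

Each block has noncomplier mass $1/n$. Since $B/n\le1/4$, these probabilities are valid.

Put $v=t/(8K^2)$. Choose $h_\vartheta$ in the convex hull of the $h_\sigma$ so that $g=\frac12(h_\vartheta-\mathbb Eh_\vartheta(X))$ satisfies
$$[g']_{bj}=\frac{v(-1)^{j+\vartheta_b}}{f(j+\vartheta_b)},\qquad[g']_{\rm spare}=0.$$
This is possible because the prescribed values are at most $t/4$ in absolute value. Convexity gives $g\in\mathcal H$.

For every $h\in\mathcal V$, we have $\mathbb E[Zh(X)]=\frac12\varpi\zeta\operatorname{avg}_{b,j}[h']_{bj}$. Set $Y=\frac12\varpi\zeta vA_1Z$ and $U=Y-g(X)$. Then $|Y|\le1$, $\mathbb E[U\mid Z]=0$, and
$$D\mathcal C=\Big\{h':h\in\mathcal V,\ \operatorname*{avg}_{b,j}[h']_{bj}=vA_1\Big\}.$$
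Neither this set nor the formula for $Y$ depends on $\vartheta$.

**The identified energy.** For feasible $h$, Jensen's inequality and Cauchy–Schwarz give
$$\|h'\|_2^2\ge\frac Bn\operatorname*{avg}_{b,j}f(j+\vartheta_b)[h']_{bj}^2\ge\frac Bn\cdot\frac{v^2A_1^2}{A_0}\ge\frac{Nt^2}{8192\,nK^4}.$$
By (17), $\kappa\ge cR_n^2/(\log n)^{7.2}\ge R_n^2/(\log n)^8$ for large $n$.

**The sign of the effect is hidden.** For any direction $a$, the compliers contribute at most $\sqrt\varpi\|a\|_2\le\xi\|a\|_2/2$ to $I(a)$. For the other units, replacing $g'$ by its interval averages changes the contribution by at most $\xi\|a\|_2/2$. Thus
$$I(a)\le\Lambda+\xi\|a\|_2,\qquad\Lambda:=\frac v{2Kn}\sum_b(-1)^{\vartheta_b}\sum_j(-1)^j[a]_{bj}.$$
In particular, $\bar I(a)>\xi$ requires $\Lambda>0$.

Give the shifts independent uniform priors. The probability that some block contains at least $K$ noncomplier observations is at most $B\binom nKn^{-K}\le n/K!\le1/n$.

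Outside that event, condition on the data and on the rule's randomization. The likelihood factorizes over blocks, so the shifts remain independent. The posterior of $\vartheta_b$ is proportional to a product of fewer than $K$ factors of the form $f(j+\vartheta_b)$. This product is a trigonometric polynomial on $\mathbb Z_{2K}$ of degree less than $K$. It is therefore orthogonal to $(-1)^{\vartheta_b}$, which has frequency $K$.

The signs $(-1)^{\vartheta_b}$ are consequently independent and fair under the posterior, and $\Lambda$ is symmetric. The prior average of $P\{\bar I(a)>\xi\}$ is at most $\frac12+\frac1n$, so at least one model satisfies the claimed bound. ∎
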